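# The Limits of Level-Based Analysis of the Univariate Marginal Distribution Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang, Lehre and Nguyen used the level-based theorem to bound the optimisation time of the Univariate Marginal Distribution Algorithm (UMDA), and proposed the theorem as a general tool for such algorithms. We study the best bound that it can give over all partitions of the search space, when its conditions are required for all populations, as in its statement. We assume polynomial population sizes with $\mu\ge C\log n$ and selection ratio $r=\lambda/\mu\ge C$, for a large constant $C$.

The best bound is $\Theta(n\lambda\log\lambda+n^2)$ on LeadingOnes and BinVal, and $\Theta(n\lambda)$ on OneMax. For constant $r$, giving one bit of OneMax a suitable constant weight raises it to at least $2^n$, although the expected optimisation time remains $O(n\lambda\log n)$. The ratio $r$ needed for polynomial bounds is of order $\min\{\mu,W/\log W\}$ for linear functions with integer weights up to $W\le n/4$, and of order $n$ for arbitrary positive weights. We also prove a lower bound for the algorithm itself. For constant $r$ and $\mu\ge n^{1/2+\varepsilon}$, some initial model forces $\Omega(\lambda\sqrt{n\log n})$ evaluations on OneMax, and this is tight for $\mu\ge n^4$. Hence the known bound $O(\lambda\sqrt n)$ does not extend to arbitrary initial models.

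## 1 Introduction

Estimation of Distribution Algorithms (EDAs) optimise by repeatedly sampling from a probabilistic model and fitting the model to the best samples. The UMDA [13] is among the simplest. It samples $\lambda$ bitstrings from a product distribution, and the bit frequencies of the $\mu$ fittest become the new marginals.

One way to analyse it is the level-based theorem of Corus et al. [1], which grew out of work by Lehre [10]. The user partitions the search space into levels and checks three conditions, and the theorem returns an upper bound on the expected optimisation time. Dang and Lehre [2] applied it to the UMDA with the help of Feige's inequality, and Lehre and Nguyen [11] extended the approach to another EDA.

Dang, Lehre and Nguyen [3] proved three bounds for a sufficiently large ratio $\lambda/\mu$ and $\mu=\Omega(\log n)$:

- $O(n\lambda\log\lambda+n^2)$ on LeadingOnes and BinVal;
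- $O(n\lambda)$ on OneMax for $\mu=O(\sqrt n)$;
- $O(\lambda\sqrt n)$ on OneMax for $\mu=\Omega(\sqrt n\log n)$.

The first two follow from the level-based theorem alone, so they hold from every initial model. For the third, the conditions are checked only when all marginals are at least $1/4$. This restriction is taken from Witt [14], who independently proved the OneMax bounds for $\lambda=\Theta(\mu)$.

The experiments in [3] suggest that the BinVal bound and the $O(n\lambda)$ bound are loose. On LeadingOnes, Doerr and Krejca [7] later removed the logarithmic factor for $\mu=\Omega(n\log n)$ by a different method. This raises three questions. Could better levels improve the bounds of [3]? Does the method extend from OneMax and BinVal to the linear functions between them? Does the third bound also hold from every initial model?

To answer the first two, we let $\mathcal L(f)$ be the best bound that the level-based theorem gives for the UMDA on $f$. Every partition is allowed, whether or not it respects fitness. Table 1 summarises the results.

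**Table 1.** The best level-based bound, for polynomial $\lambda$, $\mu\ge C\log n$ and $r=\lambda/\mu\ge2$.

| Problem | Constraints | $\mathcal L(f)$ |
|---|---|---|
| LeadingOnes, BinVal | $r\ge C$ | $\Theta(n\lambda\log\lambda+n^2)$ [Thm. 8] |
| Linear, integer weights up to $W\le n/4$ | $r\le\frac1{33}\min\{\mu,W/\log W\}$ | $\ge2^n$ for some $f$ [Thm. 9] |
| | $r\ge C\min\{\mu,W/\log W\}$ | $O(nW(\lambda\log n+n))$ [Thm. 9] |
| Linear, positive weights | $r\le n/8$ | $\ge(4r)^{\lfloor n/(8r)\rfloor}/n$ for some $f$ [Thm. 10] |
| | $r\ge208n$ | $O(\lambda n^2\log^2n)$ [Thm. 10] |
| OneMax | $r\ge C$ | $\Theta(n\lambda)$ [Thm. 12] |

Thus no choice of levels improves the first two bounds of [3]. For constant $r$, changing a single weight of OneMax makes the method fail exponentially. The algorithm itself remains efficient on all our examples once $r\ge16$ (Proposition 11). The matching upper bound in Theorem 9 rests on an inequality for independent rounding (Lemma 6), which gains a factor $\log W$ over Feige's inequality.

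The lower bounds in Table 1 concern the theorem as stated. They do not exclude proofs that first rule out some populations by a separate argument. Our answer to the third question applies to every proof technique. For constant $r$ and $\mu\ge n^4$, the worst initial model costs $\Theta(\sqrt{n\log n})$ generations on OneMax (Theorem 13). The uniform model costs $\Theta(\sqrt n)$ generations [9, 14].

*Related work on the limits of proof methods.* Corus et al. [1] showed that their theorem is nearly optimal given only the parameters in its conditions, and Doerr and Kötzing [6] improved its dependence on the growth rate $\delta$. Those results concern what follows from the conditions. We ask which parameters can satisfy the conditions for a given algorithm. The closest precedent we know is due to Doerr, Johannsen and Winzen [5]. They showed that linear universal drift functions for the (1+1) EA do not exist when the mutation rate is too large.

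Section 2 introduces the problems, the algorithm and our tools. Section 3 presents the lower-bound technique on LeadingOnes and BinVal. Sections 4 and 5 treat linear functions and OneMax, and Section 6 concludes. Three auxiliary results are proved in the Appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathcal X=\{0,1\}^n$ and $r=\lambda/\mu$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. Throughout, $C$ is a sufficiently large absolute constant, $n$ is sufficiently large, and
$$\mu\ge C\log n,\qquad r\ge2,\qquad\lambda\le n^{O(1)}.$$

### 2.1 Problems

All functions are maximised and have the unique optimum $1^n$. The *deficit* of $x$ is $f(1^n)-f(x)$. The function LeadingOnes counts the ones before the first zero. A *linear* function has the form $f(x)=\sum_iw_ix_i$ with all $w_i>0$. OneMax has $w_i=1$, and BinVal has $w_i=2^{n-i}$. We also use
$$\mathrm{Heavy}_W(x):=Wx_1+x_2+\dots+x_n.$$

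### 2.2 Univariate Marginal Distribution Algorithm

In generation $t$, the UMDA samples $\lambda$ independent individuals from the product distribution with marginals $p_t\in[1/n,1-1/n]^n$. The $\mu$ fittest form the *selected population* $S$. If $u_i$ is the frequency of ones at position $i$ in $S$, then
$$p_{t+1}(i)=\max\{1/n,\min\{1-1/n,u_i\}\}.$$
Ties are broken by index, which gives the same process of models as breaking them at random. The standard initial model has all marginals equal to $1/2$.

We write $\Pr_S$ for the sampling distribution obtained from $S$, and $\mathcal D(P)$ for the one obtained by selecting from $P\in\mathcal X^\lambda$. If $S$ consists of copies of $x$, we write $\Pr_x$. This distribution flips each bit of $x$ independently with probability $1/n$, so it flips at least $k$ bits with probability at most $1/k!$.

### 2.3 Level-Based Theorem

Let $(A_1,\dots,A_m)$ partition $\mathcal X$ into non-empty *levels* with $A_m=\{1^n\}$, and put $B_j:=A_j\cup\dots\cup A_m$. Let $T$ be $\lambda$ times the index of the first generation that contains $1^n$.

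**Theorem 1** ([1]). *Let $z_1,\dots,z_{m-1},\delta\in(0,1]$, $\gamma_0\in(0,1)$ and $z_*:=\min_jz_j$. Suppose that the following hold for every $P\in\mathcal X^\lambda$ and $y\sim\mathcal D(P)$.*

- **(G1)** *For $j\in[m-1]$: if $|P\cap B_j|\ge\gamma_0\lambda$, then $\Pr(y\in B_{j+1})\ge z_j$.*
- **(G2)** *For $j\in[m-2]$ and $\gamma\in(0,\gamma_0]$: if $|P\cap B_j|\ge\gamma_0\lambda$ and $|P\cap B_{j+1}|\ge\gamma\lambda$, then $\Pr(y\in B_{j+1})\ge(1+\delta)\gamma$.*
- **(G3)** $\lambda\ge\frac4{\gamma_0\delta^2}\ln\frac{128m}{z_*\delta^2}$.

*Then, from every initial population,*
$$\mathbb E[T]\le\frac8{\delta^2}\sum_{j=1}^{m-1}\left(\lambda\ln\frac{6\delta\lambda}{4+z_j\delta\lambda}+\frac1{z_j}\right).\tag{1}$$

**Definition 2.** A *level system* for $f$ is a partition together with parameters satisfying (G1) and (G2). It is a *certificate* if (G3) also holds, and its *cost* is then the right-hand side of (1). We let $\mathcal L(f)$ be the infimum of the costs of all certificates, with $\inf\emptyset=\infty$.

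**Lemma 3.** *Every certificate costs at least $\sum_j(\lambda\ln(3/z_j)+1/z_j)$.*

*Proof.* Condition (G3) implies $\delta\lambda>19$. If $z_j\delta\lambda\ge4$, the logarithm in (1) is at least $\ln(3/z_j)$. Otherwise it is at least $\ln(3\delta\lambda/4)$. This is positive and, since $\ln x\le x$, at least $\ln(3/z_j)-4/(z_j\delta\lambda)$. The claim follows from $8/(\delta^2z_j)-4/(\delta z_j)\ge1/z_j$. ∎

Our superpolynomial lower bounds hold for $\sum_j1/z_j$ in every level system. They therefore survive any improvement of (G3) or of the dependence on $\delta$.

All our upper bounds use the *standard setting*: higher levels have strictly higher fitness, $\gamma_0=1/r$ and $\delta=1$. The hypothesis of (G1) then puts all selected individuals in $B_j$. The hypothesis of (G2) also puts a fraction at least $q:=\gamma r$ of them in $B_{j+1}$. Condition (G3) holds whenever $m,1/z_*\le n^3$, and the cost is at most
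$$8\sum_j\big(\lambda\ln(6/z_j)+1/z_j\big).\tag{2}$$

### 2.4 Feige's Inequality and Independent Rounding

Feige [8] proved that a sum of independent non-negative variables, each with mean at most $1$, is less than its mean plus $s>0$ with probability at least $\min\{1/13,s/(1+s)\}$. Reflection and scaling give the following form.

**Theorem 4** ([8]). *Let $F$ be a sum of independent random variables, each exceeding its own mean by at most $a>0$. For every $\Delta>0$,*
$$\Pr(F>\mathbb E[F]-\Delta)\ge\tfrac1{13}\min\{1,\Delta/a\}.$$

**Lemma 5.** *Let $F=\sum_iw_iY_i$, where $w_i>0$ and the $Y_i$ are independent Bernoulli variables with means $p_i\ge\rho$. Put $a:=\max_iw_i(1-p_i)$. Then $\Pr(F\ge\mathbb E[F]+a/2)\ge\rho/26$.*

*Proof.* The case $a=0$ is trivial. Otherwise, a bit attaining the maximum is one with probability at least $\rho$, and its term then exceeds its mean by $a$. Apply Theorem 4 to the other terms with $\Delta=a/2$. ∎

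In the setting of the next lemma, Theorem 4 gives only $q/(13W)$. The improvement uses the fact that the marginals come from a distribution on good points, which is stronger than having a good mean.

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. Let $W\ge2$, $w\in[W]^n$, $\theta\in\mathbb Z$ and $q\in(0,1]$. Let $X\in\mathcal X$ be a random vector with $w\cdot X\ge\theta-1$ always and $\Pr(w\cdot X\ge\theta)\ge q$. If $Y$ has independent bits with the same marginals as $X$, then*
$$\Pr(w\cdot Y\ge\theta)\ge c_0\,q\,\frac{\ln W}W.$$

The proof is in the Appendix.

Finally, we account for the margins. Let $S$ have frequencies $u_i$, and put $u_i^+:=\max\{u_i,1/n\}$. Call an offspring *clean* if it has a one wherever $u_i>1-1/n$. This has probability at least $(1-1/n)^n\ge1/4$, and a clean offspring has independent bits with marginals at least $u_i^+$. Hence every set $B$ that is closed under turning zeros into ones satisfies
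$$\Pr\nolimits_S(B)\ge\tfrac14\Pr\nolimits_{Y\sim u^+}(Y\in B)\ge\tfrac14\Pr\nolimits_{Y\sim u}(Y\in B),\tag{3}$$
where $Y\sim u$ denotes the product distribution with marginals $u$.

## 3 Level-Based Bounds on LeadingOnes and BinVal

An arbitrary partition need not be related to fitness. The next lemma creates such a relation. We satisfy the hypotheses of (G1) and (G2) with individuals that selection discards, which leaves us free to choose the selected ones.

**Lemma 7.** *Consider a level system with $z_*>2^{-n}$. Let $x\in B_j$, and let $S$ consist of any $\mu$ individuals that are strictly fitter than $x$.*

- (a) *If $j\le m-1$, then $\Pr_S(B_{j+1})\ge z_j$.*
- (b) *If $2\le j\le m-1$, then $\Pr_S(B_j)>1/(3r)$.*
- (c) *If $j\le m-2$ and $|S\cap B_{j+1}|\ge\mu/3$, then $\Pr_S(B_{j+1})>1/(3r)$.*

*Proof.* We first show that $1/(3r)<\gamma_0<1/2$. Let $x^*\in B_{m-1}$ have the largest number $d$ of zeros. Condition (G1) for $\lambda$ copies of $x^*$ gives $z_{m-1}\le n^{-d}$, so $d<n/\log n$. In particular, $B_{m-1}\ne\mathcal X$ and $m\ge3$.

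An offspring of $x^*$ with at most $d$ zeros either equals $x^*$ or has flipped one of its zeros. Condition (G2), for level $m-2$ and $\gamma=\gamma_0$, therefore gives
$$\gamma_0<\Pr\nolimits_{x^*}(B_{m-1})\le1/e+d/n<1/2.$$

Next, take $k:=\lceil\gamma_0\lambda\rceil$ copies of $x^*$ and $\lambda-k$ copies of $0^n$. If $k\le\mu/2$, all resulting marginals are at most $1/2$, and (G1) gives the contradiction $z_{m-1}\le2^{-n}$. Hence $\gamma_0\lambda>k-1\ge\lfloor\mu/2\rfloor\ge\mu/3$.

Now let $P$ consist of $S$ and $\lambda-\mu>\gamma_0\lambda$ copies of $x$. Its selected population is $S$. Statement (a) follows from (G1), statement (b) from (G2) for level $j-1$ and $\gamma=\gamma_0$, and statement (c) from (G2) for level $j$ and $\gamma=1/(3r)$. ∎

**Theorem 8.** *If $r\ge C$, then $\mathcal L(f)=\Theta(n\lambda\log\lambda+n^2)$ for $f\in\{\mathrm{LeadingOnes},\mathrm{BinVal}\}$.*

*Proof.* The certificate in the proof of [3, Theorem 7] gives the upper bound. For the lower bound we may assume $z_*>2^{-n}$, since otherwise the cost is at least $2^n$.

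Let $\ell_j$ be the least number of leading ones of a point in $B_j$, attained at $x$. Put $k_j:=\ell_{j+1}-\ell_j\ge0$, so that $\sum_jk_j=n$.

If $k_j=1$, then (G1) for $\lambda$ copies of $x$ gives $z_j\le1/n$. If $k_j\ge2$, then $1^{\ell_j+1}0^{n-\ell_j-1}$ is strictly fitter than $x$ for both functions. Lemma 7(a), applied to $\mu$ copies of this point, gives $z_j\le n^{-(k_j-1)}$.

For every $j$ we thus have $z_j\le n^{-k_j/2}$ and $1/z_j\ge nk_j/2$. By Lemma 3, the cost is at least $(n\lambda\ln n+n^2)/2$. Finally, $\log\lambda=O(\log n)$. ∎

## 4 Level-Based Bounds on Linear Functions

A mutation-based algorithm can keep its level by copying a parent. The UMDA instead mixes all selected individuals. If they reach the same fitness in different ways, most offspring can be worse than every one of them. This effect determines the selection ratio that a certificate needs.

### 4.1 Bounded weights

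**Theorem 9.** *Let $W$ be an integer with $2\le W\le n/4$.*

1. *If $r\le\frac1{33}\min\{\mu,W/\log W\}$, then every level system for $\mathrm{Heavy}_W$ has $z_*\le2^{-n}$. In particular, $\mathcal L(\mathrm{Heavy}_W)\ge2^n$.*
2. *If $r\ge C\min\{\mu,W/\log W\}$, then $\mathcal L(f)=O(nW(\lambda\log n+n))$ for every linear $f$ with weights in $[W]$.*

For constant $r$, part 1 applies with a constant $W$.

*Proof of part 1.* The assumption implies $\mu\ge6r$ and $W\ge24r\ln(33r)$. Suppose that $z_*>2^{-n}$, and let $\theta_j$ be the least fitness in $B_j$. Then $\theta_1=0$ and $\theta_m=n-1+W$.

We claim that no $\theta_j$ lies in $[W-1,n-2]$. Suppose that one does, so that $2\le j\le m-1$. Let $x'$ have first bit zero and exactly $\theta_j+1$ ones. Obtain $x''$ from $x'$ by clearing a set $Q$ of $W$ ones and setting the first bit. Both points have fitness $\theta_j+1$.

Let $S$ contain $\lfloor\mu/(6r)\rfloor$ copies of $x''$ and otherwise copies of $x'$. The fraction $\alpha$ of copies of $x''$ satisfies
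$$\frac1n\le\frac1{12r}\le\alpha\le\frac1{6r}.$$
So the first bit has marginal $\alpha$, and the bits in $Q$ have marginal $1-\alpha$.

For an offspring $y$, let $Z\sim\mathrm{Bin}(W,\alpha)$ count its zeros in $Q$. Let $N$ count its ones at positions $i\ge2$ with $x'_i=0$. These positions have marginal $1/n$. If $y_1=0$, the fitness of $y$ is at most $\theta_j+1-Z+N$. By Markov's inequality,
$$\begin{aligned}
\Pr\nolimits_S(B_j)&\le\alpha+\Pr(N-Z\ge-1)\le\alpha+2\,\mathbb E[2^N]\,\mathbb E[2^{-Z}]\\
&\le\alpha+2e\cdot e^{-\alpha W/2}\le\frac1{6r}+\frac{2e}{33r}<\frac1{3r}.
\end{aligned}$$
This contradicts Lemma 7(b) and proves the claim.

Consequently, some $j$ has $\theta_j\le W-2$ and $\theta_{j+1}\ge n-1$. Then $B_j$ contains a point $x$ with at most $W-2$ ones, while every point of $B_{j+1}$ has at least $n-W$ ones. Reaching $B_{j+1}$ from $x$ requires at least $n/2$ flips. Condition (G1) for $\lambda$ copies of $x$ gives $z_j\le1/\lceil n/2\rceil!<2^{-n}$, a contradiction. ∎

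*Proof of part 2.* We use the standard setting.

**Step 1.** Take one level for each fitness value, so that $m\le nW+1$. For each $j<m$ there is an integer $\theta$ with $B_j=\{f\ge\theta-1\}$ and $B_{j+1}=\{f\ge\theta\}$.

**Step 2.** For (G2), let $X$ be a uniformly random selected individual. Lemma 6 and (3) give
$$\Pr\nolimits_S(B_{j+1})\ge\frac{c_0\,\gamma r\ln W}{4W}.$$
This is at least $2\gamma$ if $r\ge CW/\log W$.

Alternatively, apply Lemma 5 to $Y\sim u$, omitting the positions with $u_i=0$. The remaining marginals are at least $1/\mu$, and $\mathbb E[f(Y)]\ge\theta-1+q>\theta-1$. Since $f$ is integer-valued, (3) gives $\Pr_S(B_{j+1})\ge1/(104\mu)$. This is at least $2/r\ge2\gamma$ if $r\ge208\mu$.

**Step 3.** For (G1), apply Lemma 5 to $Y\sim u^+$, for which $\mathbb E[f(Y)]\ge\theta-1$. If $a=0$, then $Y=1^n$. Otherwise $f(Y)>\theta-1$ with probability at least $1/(26n)$. By (3), we may take $z_j=1/(104n)$.

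**Step 4.** Condition (G3) holds because $m,1/z_*\le n^3$.

**Step 5.** The cost bound follows from (2). ∎

### 4.2 Arbitrary weights

With large weights a second obstacle appears, even when $r$ is much larger than $\mu$. Condition (G2) can force consecutive levels to be so close in fitness that superpolynomially many are needed.

**Theorem 10.**

1. *If $r\le n/8$, there is a linear $f$ with integer weights at most $2^n$ such that every level system has $\sum_j1/z_j\ge(4r)^{\lfloor n/(8r)\rfloor}/n$. In particular, $\mathcal L(f)$ is superpolynomial if $r=o(n)$.*
2. *If $r\ge208n$, then $\mathcal L(f)=O(\lambda n^2\log^2n)$ for every linear $f$.*

*Proof of part 1.* Put $K:=\lfloor n/(8r)\rfloor\ge1$ and $b:=\lfloor4r\rfloor+1$, so that $(4r)^K\le b^K\le2^n$. The function has one *digit bit* of weight $ab^g$ for each $a\in[b-1]$ and $0\le g<K$. These are at most $n/2$ bits. The other $s\ge n/2$ bits are *unit bits* of weight $1$. By expansion in base $b$, every integer in $[0,b^K)$ is the deficit of a point with at most $K$ zeros, all at digit bits.

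We may assume $z_*>2^{-n}$. Let $D_j$ be the largest deficit in $B_j$. We claim that, for $j\in[m-1]$,
$$D_{j+1}\le b^K\quad\Longrightarrow\quad D_j\le D_{j+1}+s.\tag{4}$$

*Case 1: $j=m-1$.* Suppose that $D_{m-1}>s$. The point whose zeros are exactly the unit bits is then strictly fitter than some member of $B_{m-1}$. Lemma 7(a) gives $z_{m-1}\le n^{-s}<2^{-n}$, a contradiction.

*Case 2: $j\le m-2$.* Write $D:=D_{j+1}\ge1$. Let $x^\circ$ have deficit $D-1$ and at most $K$ zeros, all at digit bits. By Lemma 7(b),
$$\Pr\nolimits_{x^\circ}(B_{j+1})>\frac1{3r}>\frac Kn.$$
Hence $B_{j+1}$ contains an offspring $x'$ of $x^\circ$ in which no zero was flipped. Its deficit is $D-1$ or $D$, so it has at most one additional zero.

Obtain $x''$ from $x'$ by clearing all unit bits. Suppose that $D_j>D+s$. Then $x'$ and $x''$ are both strictly fitter than the worst member of $B_j$. Let $S$ contain $\lfloor\mu/2\rfloor$ copies of $x'$ and otherwise copies of $x''$.

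An offspring with deficit at most $D$ must either have a one where $x'$ has a zero, or keep all but at most one of the unit ones of $x'$. There are at least $s-1$ such unit ones, each with marginal at most $1/2$. Therefore
$$\Pr\nolimits_S(B_{j+1})\le\frac{K+1}n+n2^{2-s}\le\frac1{4r}+n2^{2-n/2}<\frac1{3r}.$$
This contradicts Lemma 7(c), and (4) follows.

We have $D_m=0$ and $D_1>b^K$. For the largest $j$ with $D_j>b^K$, (4) gives $b^K<(m-j)s$. Hence $\sum_j1/z_j\ge m-1\ge b^K/n$. ∎

*Proof of part 2.* We use the standard setting and put $\beta:=1-1/(2n)$. For $k\in\mathbb Z$, group the points with deficit in $(\beta^{k+1},\beta^k]$. The non-empty groups in order of increasing $k$, followed by $\{1^n\}$, are the levels. Every positive deficit lies in $[w_i,nw_i]$ for some $i$, so $m=O(n^2\log n)$.

Suppose that all selected individuals have deficit at most $\beta^k$. Then $Y\sim u^+$ has expected deficit $M\le\beta^k$, and $a\ge M/n$ in Lemma 5. With probability at least $1/(26n)$, the deficit of $Y$ is therefore at most $\beta M\le\beta^{k+1}$.

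By (3), condition (G1) holds with $z_j=1/(104n)$. Since $z_j\ge2\gamma_0$, so does (G2). Condition (G3) holds because $m,1/z_*\le n^3$, and (2) gives the cost. ∎

### 4.3 The optimisation time on these functions

The following estimate, which we have not tried to optimise, shows that the UMDA is efficient on both examples. It is proved in the Appendix.

**Proposition 11.** *Let $r\ge16$, and let $f$ be linear with weights in $[W]$, where $W\le2^n$. From every initial population, $\mathbb E[T]=O(n\lambda\log(nW))$.*

For example, take a constant $r\ge16$, $\lambda=\Theta(\log n)$ and a sufficiently large constant $W$. The UMDA optimises $\mathrm{Heavy}_W$ in expected time $O(n\log^2n)$ from every start, but Theorem 1 gives no bound below $2^n$.

## 5 The UMDA on OneMax

### 5.1 The best level-based bound

The upper bound below includes the range between $\mu=\sqrt n$ and $\mu=\sqrt n\log n$, which the level-based analysis in [3] does not cover.

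**Theorem 12.** *Every function with the unique optimum $1^n$ has $\mathcal L(f)\ge n\lambda\ln2$. If $r\ge C$, then $\mathcal L(\mathrm{OneMax})=\Theta(n\lambda)$.*

*Proof.* Let $d_j$ be the largest number of zeros of a point in $B_j$, and put $k_j:=d_j-d_{j+1}$. Condition (G1) for $\lambda$ copies of such a point gives $z_j\le1/k_j!$. Since $3\cdot k!\ge2^k$ and $\sum_jk_j=n$, Lemma 3 gives the lower bound.

For the upper bound, use the levels and the proof of (G2) from Theorem 9(2) with $W=2$. It remains to improve $z_j$. Suppose that all selected individuals have at most $d\ge1$ zeros. Let $Y\sim u^+$, and put $q_i:=1-u_i^+$, so that $\sum_iq_i\le d$. We show that $Y$ has fewer than $d$ zeros with probability $\Omega(d/n)$.

If $\sum_iq_i\le d/2$, this follows from Markov's inequality. Otherwise, one of two cases applies.

*Case 1: the $q_i\le1/2$ sum to at least $1/4$.* Greedily choose a set $I$ of these positions with $\sum_Iq_i\in[1/4,3/4]$. With probability at least $1/4$, all bits in $I$ are ones.

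*Case 2: at least $d/4$ positions have $q_i>1/2$.* Each of them has $1/n\le u_i^+<1/2$. Greedily choose a set $I$ of them with $\sum_Iu_i^+\in[d/(4n),3/4]$. With probability at least $d/(8n)$, some bit in $I$ is one.

In both cases, the stated event makes the number of ones in $I$ exceed its mean by at least $1/4$. Apply Theorem 4 to the other positions with $a=1$ and $\Delta=1/4$. It follows that $Y$ has more than $\sum_iu_i^+\ge n-d$ ones with probability at least $d/(416n)$.

By (3), we may take $z_j=d/(1664n)$. Condition (G3) holds, and (2) gives the cost
$$O\Big(\sum_{d=1}^n\Big(\lambda\ln\frac{en}d+\frac nd\Big)\Big)=O(n\lambda+n\log n)=O(n\lambda).\qquad∎$$

### 5.2 The worst initial model

Theorem 12 shows that the bound $O(\lambda\sqrt n)$ cannot come from Theorem 1 alone. We now show that the bound is false for some initial models. In this subsection $r=O(1)$, and constants may depend on the bound on $r$.

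**Theorem 13.** *Consider the UMDA on OneMax with $2\le r=O(1)$.*

1. *Let $\varepsilon\in(0,1/2]$ be constant and $\mu\ge n^{1/2+\varepsilon}$. There is an initial model from which $T=\Omega(\lambda\sqrt{n\log n})$ with probability $1-o(1)$.*
2. *If $\mu\ge n^4$, then $\mathbb E[T]=O(\lambda\sqrt{n\log n})$ from every initial model.*

Write $\ell(p):=\ln(p/(1-p))$ for the *logit* of $p$. One generation raises all logits by nearly the same amount, of order $1/\sigma$, where $\sigma^2$ is the variance of the fitness. We spread the initial logits over an interval of length $\Theta(\log n)$. Then $\sigma^2$ stays of order $n/\log n$ while the logits travel a distance of order $\log n$.

The next lemma, proved in the Appendix, makes this precise. Drift estimates of order $v_i/\sigma$ appear in [9, 14]. We also need the fact that the leading coefficient is the same for all positions.

**Lemma 14.** *Fix a model $p$, and put $v_i:=p_i(1-p_i)$ and $\sigma^2:=\sum_iv_i\ge1/2$. Let $u_i$ be the selected frequencies after one generation on OneMax.*

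- (a) *For all real $x$, $\mathbb E[e^{x(u_i-\mathbb E[u_i])}]\le e^{x^2r/(8\mu)}$.*
- (b) *There is $s(p)$ with $0\le s(p)=O(1/\sigma)$ such that $\mathbb E[u_i]=p_i+v_i\big(s(p)+O(1/\sigma^2)\big)$ for all $i$.*
- (c) *$\mathbb E[u_i]\ge p_i+\Omega(v_i/\sigma)$ for all $i$.*

*Proof of Theorem 13, part 1.* A subscript $t$ refers to generation $t$. Put $L:=(\varepsilon/4)\ln n$, and define the initial model by $\ell(p_0(i))=-iL/n$. Let
$$H_t:=\sum_{k<t}s(p_k),\qquad e_t(i):=\ell(p_t(i))+iL/n-H_t.$$
Call $t$ *regular* if $H_t\le L/2$ and $|e_t(i)|\le1$ for all $i$. Let $\kappa$ be the first time that is not regular, and let $\tau:=\lfloor c\sqrt{nL}\rfloor$ for a small constant $c>0$.

**Step 1: regular times.** At a regular time, all logits have absolute value at most $L+1$, so $v_t(i)=\Omega(n^{-\varepsilon/4})$. The $\Omega(n/L)$ positions with $H_t\le iL/n\le H_t+1$ have logits in $[-2,1]$. Hence
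$$\sigma_t^2=\Omega(n/L),\qquad s(p_t)=O(\sqrt{L/n}).$$
For sufficiently small $c$, this gives $H_t\le L/2$ for all $t\le\min\{\tau,\kappa\}$.

**Step 2: sampling noise.** Put $\xi_t(i):=u_t(i)-\mathbb E[u_t(i)\mid p_t]$. With probability $1-o(1)$, for all $i$ and all $t\le\tau$,
$$|\xi_t(i)|\le\frac{\ln n}{\sqrt\mu}\qquad\text{and}\qquad\Bigg|\sum_{k<\min\{t,\kappa\}}\frac{\xi_k(i)}{v_k(i)}\Bigg|\le\frac12.\tag{5}$$
Indeed, by Lemma 14(a), each instance of the first inequality fails with probability $e^{-\Omega(\ln^2n)}$. Applying Lemma 14(a) conditionally to successive summands shows that each instance of the second fails with probability at most $2\exp(-\Omega(\mu n^{-\varepsilon/2}/\tau))=\exp(-n^{\Omega(1)})$. A union bound gives (5).

**Step 3: the logits move together.** Assume (5), and let $t<\min\{\tau,\kappa\}$. By Lemma 14(b), the change $\Delta:=u_t(i)-p_t(i)$ satisfies
$$\frac\Delta{v_t(i)}=s(p_t)+\frac{\xi_t(i)}{v_t(i)}+O(L/n)=o(1).$$
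Thus no margin is reached, and the logit changes by $\Delta/v_t(i)+O(\Delta^2/v_t(i)^2)$. It follows that
$$e_{t+1}(i)-e_t(i)=\frac{\xi_t(i)}{v_t(i)}+O\Big(\frac Ln+\frac{n^{\varepsilon/2}\ln^2n}\mu\Big).$$
Over $\tau$ generations the error terms sum to $o(1)$. So $|e_t(i)|\le1/2+o(1)$ for all $t\le\min\{\tau,\kappa\}$. Together with Step 1, this shows that $\kappa>\tau$.

**Step 4: the optimum is not sampled.** At a regular time, every position $i\ge n/2$ has logit at most $1$, and hence marginal below $3/4$. The probability of sampling $1^n$ at some regular time before $\tau$ is at most $\tau\lambda(3/4)^{n/2}=o(1)$. ∎

*Proof of part 2.* We always have $v_t(i)/\sigma_t\ge n^{-3/2}$. By Lemma 14(a) and (c) and a union bound, there is a constant $c\in(0,1/2]$ such that, with probability $1-e^{-\Omega(n)}$,
$$u_t(i)\ge p_t(i)+c\,v_t(i)/\sigma_t\qquad\text{for all }i\text{ and all }t<n.\tag{6}$$
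Assume (6), so that no marginal decreases. Suppose that some marginal is still below $1-1/n$ at time $\tau\le n$. In each earlier generation, with $x=c/\sigma_t\le1$ and $p$ its current value, its logit grew by at least
$$\ln(1+x(1-p))-\ln(1-xp)\ge x/2.$$
Logits lie in $[-\ln n,\ln n]$, so $\sum_{t<\tau}1/\sigma_t=O(\log n)$.

For each $i$, summing (6) over the generations with $p_t(i)<1-1/n$ shows that the corresponding terms $v_t(i)/\sigma_t$ total at most $1/c$. The marginals equal to $1-1/n$ contribute at most $1$ to $\sigma_t^2$. Hence
$$\sum_{t<\tau}\sigma_t=\sum_{t<\tau}\frac{\sigma_t^2}{\sigma_t}\le\frac nc+\sum_{t<\tau}\frac1{\sigma_t}=O(n).$$
By the Cauchy–Schwarz inequality, $\tau^2\le\sum_{t<\tau}\sigma_t\cdot\sum_{t<\tau}1/\sigma_t=O(n\log n)$.

So all marginals equal $1-1/n$ after $O(\sqrt{n\log n})$ generations, and the next sample is optimal with probability at least $1/4$. This holds from every model, so repeating the argument bounds the expectation. ∎

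## 6 Conclusion

For polynomial population sizes, the bounds $O(n\lambda\log\lambda+n^2)$ and $O(n\lambda)$ of Dang, Lehre and Nguyen are the best that the level-based theorem can give on their problems. Extending the method to all linear functions requires a selection ratio of order $n$. For constant ratios, one constant weight already creates an exponential gap between the best certificate and the optimisation time. Their bound $O(\lambda\sqrt n)$ depends on the initial model, so every proof of it must use information about the start.

We have not determined the worst initial model on OneMax for $\mu<n^4$. It would also be useful to find a restriction on populations that is easy to verify for small $\mu$ and removes the obstacles of Section 4.

## Appendix

### Proof of Lemma 6

Let $p_i$ be the marginals and $F:=w\cdot Y$. Then $\mathbb E[F]\ge\theta-1+q$, and by integrality it suffices to obtain $F>\theta-1$. Theorem 4 gives probability at least $q/(13W)$, so we may assume that $W$ exceeds a large constant.

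Put $K:=W^{3/4}$, and split the positions into
$$I:=\{w_i\le K\},\qquad J:=\{w_i>K,\ p_i>\tfrac12\},\qquad H:=\{w_i>K,\ p_i\le\tfrac12\}.$$
Let $F_0$ be the weighted sum over $I\cup J$. Theorem 4 on $I$ and Lemma 5 on $J$ give
$$\Pr(F_0>\mathbb E[F_0]-\Delta)\ge\tfrac1{676}\min\{1,\Delta/K\}.\tag{7}$$
This remains valid, with the new mean, if some marginals are increased. Put $h:=\sum_Hp_i$ and $h_0:=q\ln W/(10W)$.

*Case 1: $h>K/(4W)$.* If some $i\in H$ has $p_i\ge K/(8W)$, let $H':=\{i\}$. Otherwise, greedily choose $H'\subseteq H$ with $\sum_{H'}p_i\in[K/(8W),K/(4W)]$. With probability at least $K/(16W)$, some bit in $H'$ is one. For either choice of $H'$, the weighted sum over $H'$ then exceeds its mean by at least $K/2$. Theorem 4 on the other positions, with $a=W$ and $\Delta=K/2$, yields
$$\Pr(F>\mathbb E[F])=\Omega(K^2/W^2)=\Omega(W^{-1/2}).$$

*Case 2: $h_0\le h\le K/(4W)$.* With probability at least $h/2$, some bit in $H$ is one. The weighted sum over $H$ then exceeds its mean by at least $K/2$. By (7), $\Pr(F>\mathbb E[F])=\Omega(h)=\Omega(q\ln W/W)$.

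*Case 3: $h<h_0$.* We use only the positions in $I\cup J$, and all sums range over these positions. Let $E$ be the event that $X$ is zero on $H$. Its complement has probability at most $h\le q/2$. The conditional marginals $\hat p_i:=\Pr(X_i=1\mid E)$ satisfy $p_i\ge(1-h)\hat p_i$, and
$$\sum w_i\hat p_i\ge\theta-1+q/2,\qquad\sum w_ip_i\ge\theta-1+q-hW.$$
Raise the $p_i$ continuously towards $\max\{p_i,\hat p_i\}$, and stop as soon as their weighted sum is at least $\theta-1+q/2$. Since $w_i\ge1$, the resulting marginals $p'_i$ satisfy
$$(1-h)p'_i\le p_i\le p'_i,\qquad\sum(p'_i-p_i)\le hW.$$
Let $Y'\sim p'$, and let $G$ be the event $\sum w_iY'_i\ge\theta$. By (7) with $\Delta=q/2$, we have $\Pr(G)\ge q/(1352K)$.

We can generate $Y$ on $I\cup J$ by deleting each one of $Y'$ independently with probability $\rho_i:=1-p_i/p'_i\le h$, where $\rho_i:=0$ if $p'_i=0$. Given $Y'$, nothing is deleted with probability at least $e^{-2\Lambda}$, where $\Lambda:=\sum\rho_iY'_i$.

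Now $\mathbb E[\Lambda]\le hW$ and $\mathrm{Var}[\Lambda]\le h^2W$. Moreover, $h^2W/\Pr(G)=O(K\ln^2W/W)$, which is at most $1$ for large $W$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\Lambda\mid G]\le\mathbb E[\Lambda]+\sqrt{\mathrm{Var}[\Lambda]/\Pr(G)}\le\tfrac1{10}\ln W+1.$$
By Jensen's inequality,
$$\Pr(F\ge\theta)\ge\Pr(G)\,e^{-2}W^{-1/5}=\Omega(qW^{-19/20}).$$

In all three cases the probability is $\Omega(q\ln W/W)$. ∎

### Proof of Proposition 11

We use multiplicative drift [4] on the mean deficit $M_t$ of the selected population in generation $t$. Call a generation *good* if it has at least $2\mu$ clean offspring (Section 2.4). Since $2\mu\le\lambda/8$, a Chernoff bound shows that each generation is good with probability at least $1-e^{-\lambda/32}$.

Condition on generation $t$ and on which offspring of generation $t+1$ are clean. Let $R$ be the set of positions with $u_i\le1-1/n$, and let $p_i$ be their marginals. The clean offspring are independent and identically distributed, with expected deficit
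$$M:=\sum_{i\in R}w_i(1-p_i)\le M_t.$$
If generation $t+1$ is good, split its first $2\mu$ clean offspring into pairs. The better members of the pairs have mean deficit at least $M_{t+1}$. For a pair $y,y'$, the better member has expected deficit $M-\frac12\mathbb E|f(y)-f(y')|$.

For $i\in R$, the differences $y_i-y'_i$ are independent, symmetric, and non-zero with probability $2p_i(1-p_i)\ge1/n$. Mark non-zero differences at random, independently of their signs, so that each $i\in R$ is marked independently with probability exactly $1/n$. Given the marks and the marked differences, the unmarked sum has mean zero. By Jensen's inequality, dropping it cannot increase the expected absolute value. Therefore
$$\mathbb E|f(y)-f(y')|\ge\sum_{i\in R}w_i\Pr(\text{only }i\text{ is marked})\ge\frac M{en}.$$
It follows that $\mathbb E[M_{t+1}\mathbf 1_{\text{good}}\mid\text{generation }t]\le(1-1/(2en))M_t$.

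Put $\tau:=\lceil2en\ln(4nW)\rceil=O(n^2)$. Since $M_0\le nW$, Markov's inequality gives
$$\Pr(M_\tau\ge1)\le\tfrac14+\tau e^{-\lambda/32}\le\tfrac12.$$
Deficits are integers, so $M_\tau<1$ means that an optimum has been selected. Repeating the argument proves the claim. ∎

### Proof of Lemma 14

Break ties by adding an independent uniform variable on $[0,1)$ to each fitness, and call the result the *score*.

(a) Changing one offspring and its score replaces at most one selected individual, so it changes $u_i$ by at most $1/\mu$. A function of $\lambda$ independent variables with differences at most $1/\mu$ has centred moment generating function at most $\exp(x^2\lambda/(8\mu^2))$ [12].

(b) Let $y$ be the first offspring, $Z$ its score, and $Z_i:=Z-y_i$. Let $\Theta$ be the $\mu$-th largest score among the other offspring. The variables $y_i$, $Z_i$ and $\Theta$ are independent, and $y$ is selected exactly when $Z>\Theta$. With $\alpha_b:=\Pr(Z_i+b>\Theta)$, symmetry among the offspring gives
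$$p_i\alpha_1+(1-p_i)\alpha_0=1/r,\qquad\mathbb E[u_i]=rp_i\alpha_1.$$
Hence
$$\mathbb E[u_i]=p_i+rv_i\Pr(\Theta-1<Z_i\le\Theta).\tag{8}$$

The density of $Z_i$ at $x$ is $\Pr(N_i=\lfloor x\rfloor)$, where $N_i:=\sum_{k\ne i}y_k$ has variance at least $\sigma^2/2$. For $|t|\le\pi$, the characteristic function of $N_i$ has modulus
$$\prod_{k\ne i}\big(1-4v_k\sin^2(t/2)\big)^{1/2}\le e^{-\sigma^2t^2/\pi^2}.$$
Fourier inversion gives, uniformly in $k$,
$$\Pr(N_i=k)=O(1/\sigma),\qquad|\Pr(N_i=k)-\Pr(N_i=k-1)|=O(1/\sigma^2).$$
The density of $Z$ is a mixture of those of $Z_i$ and $Z_i+1$. It is therefore $O(1/\sigma)$ and differs from that of $Z_i$ by $O(1/\sigma^2)$. Statement (b) follows from (8) with $s(p):=r\Pr(\Theta-1<Z\le\Theta)$.

(c) The variable $\Pr(Z>\Theta\mid\Theta)$ is distributed as the $\mu$-th smallest of $\lambda-1$ independent uniform variables. It has mean $1/r$ and variance at most $1/\lambda$. So, with probability at least $1/2$, $\Theta$ takes a value $\theta$ for which both $\Pr(Z>\theta)$ and $\Pr(Z\le\theta)$ are at least $1/(2r)$.

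Fix such a $\theta$, and put $\eta:=\Pr(\theta-1<Z_i\le\theta)$. The density of $Z_i$ is at most $\eta$ at some point $z\in(\theta-1,\theta]$. Sums of independent Bernoulli variables are unimodal, so the density is at most $\eta$ on one of the two half-lines ending at $z$. Since $Z-1\le Z_i\le Z$, each half-line has probability at least $1/(2r)-\eta$.

Finally, $\mathrm{Var}[Z_i]\le2\sigma^2$. By Chebyshev's inequality, $Z_i$ is further than $\sigma\sqrt{8r}$ from its mean with probability at most $1/(4r)$. Thus
$$\frac1{2r}-\eta\le\frac1{4r}+2\sigma\sqrt{8r}\,\eta.$$
Hence $\eta=\Omega(1/\sigma)$, and (8) gives (c). ∎
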